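\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\phs}{\varphi_{\mathbb{S}}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Limit sets and escape rates of linear control systems\\ on the Poincar\'e sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system whose control range is a compact convex
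neighborhood of the origin. On the Poincar\'e sphere, the limit set of a
trajectory is a torus at infinity or an internally chain controllable subset of
the compactified chain control set. We prove that all subsets of the latter
kind occur if and only if the eigenvalues on the imaginary axis are
controllable. Under this condition we also find the optimal polynomial escape
rate for each limit set at infinity in the center subspace. Without any
controllability assumption, the Lyapunov exponents and the global stable
manifolds are determined at every point of the sphere.
\end{abstract}

\noindent\textit{Key words}: linear control system, Poincar\'e compactification, limit set, shadowing

\noindent\textit{AMS 2020 subject classification}: 93B05, 93C05, 37B20, 37B65

\section{Introduction}

This paper is concerned with the long time behavior of the solutions
$\varphi(t,x_0,u)$ of
\begin{equation}
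\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\R^n,\quad u\in\U. \label{linear}
\end{equation}
Here $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and $\U$ consists of the
functions in $L^\infty(\R,\R^m)$ with values in a compact convex neighborhood
$U$ of $0\in\R^m$.

The map $h(x)=(x,1)/\|(x,1)\|$ identifies $\R^n$ with the open upper half of
the Poincar\'e sphere $\Sp^n$, whose equator consists of the directions at
infinity. Thus each trajectory, bounded or not, has a nonvoid limit set
\[
\omega(x_0,u)=\{s\in\Sp^n\mid h(\varphi(t_k,x_0,u))\to s\text{ for some }t_k\to\infty\}.
\]
We ask which sets arise in this way, and how fast a trajectory with a
prescribed limit set can tend to infinity.

Colonius, Santana, and Viscovini \cite{CSV} showed that (\ref{linear}) has a
unique chain control set $E$; see \cite{CSaff} for affine flows. We call
$E_c=\overline{h(E)}$ the central set. Our starting point is the paper by
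Colonius and Santana \cite{CS}. By \cite[Corollary 1]{CS}, every limit set is
contained in $E_c$ or in the sphere at infinity of a Lyapunov space
$L(\lambda)$, $\lambda\neq0$, of $A$. Over the latter spheres,
\cite[Theorem 7 and Corollary 3]{CS} give the Selgrade bundles, the Lyapunov
exponents, and local stable manifolds. These results leave the behavior inside
$E_c$ open. For instance, if all eigenvalues of $A$ lie on the imaginary axis,
then $E_c$ is the whole closed hemisphere and they do not restrict the limit
sets.

For dynamical systems, the description of limit sets by chains and shadowing
goes back to Bowen \cite{Bow}; see Good and Meddaugh \cite{GM} for the general
relation between these notions. Internal chain transitivity is treated in
Bena\"{\i}m \cite{Ben} and, for differential inclusions, in Bena\"{\i}m,
Hofbauer, and Sorin \cite{BHS}. Osipov \cite{Osi} uses the Poincar\'e
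compactification to study shadowing for differential equations without
control. We follow Bowen's scheme, but the shadowing property needs a new
argument. The dynamics on $E_c$ need not be hyperbolic, and the control vector
fields vanish on the equator, so that small jumps on the sphere cannot simply
be compensated by the control. We overcome this by approximating all central
trajectories, including those at infinity, by bounded approximate solutions in
$\R^n$. Two known ideas enter here: the parametrization of trajectories by a
function and its derivatives, as in Fliess, L\'evine, Martin, and Rouchon
\cite{FLMR}, and the slow steering of neutral modes by small controls, as in
Sussmann, Sontag, and Yang \cite{SSY}.

The principal result is Theorem \ref{thm:limit}. Under the condition
\begin{equation}
\operatorname{rank}[\,\mathrm{i}\beta I-A\;\;B\,]=n\quad\text{for all }\beta\in\R \tag{H}
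\end{equation}
it replaces the inclusion in \cite[Corollary 1]{CS} by a complete list: the
limit sets are exactly certain explicit tori at infinity and the internally
chain controllable subsets of $E_c$. Moreover, this description is valid only
if (H) holds. Note that (H) is satisfied if $(A,B)$ is stabilizable or $A$ is
hyperbolic. Theorem \ref{thm:rate} shows under (H) that for a limit set $K$ at
infinity in the center subspace $L^0$ the optimal escape rate is $t^{k+1}$,
where $k$ is maximal with $K\subset N^kL^0$ and $N$ is the nilpotent part of
$A$. Finally, Theorem \ref{thm:lyap} holds for every pair $(A,B)$. It extends
the Lyapunov exponents and stable manifolds of \cite{CS} to all points of the
sphere, and the Selgrade decomposition to the central bundle. This last theorem
is elementary, and its method is close to work on Grassmann and flag bundles by
Crauel \cite{Cra}, Patr\~ao, San Martin, and Seco \cite{PSS}, and Patr\~ao and
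Seco \cite{PS}.

The paper is organized as follows. Section \ref{sec:prelim} introduces the
control flow on the sphere and the relevant chains. Section \ref{sec:shadow}
proves the shadowing theorem, which is used in Section \ref{sec:limit} to
classify the limit sets. Escape rates are the subject of Section
\ref{sec:rate}. Section \ref{sec:lyap} deals with the linearized flow and
stable manifolds, and Section \ref{sec:ex} gives examples.

\textbf{Notation.} We write $\pi z=z/\|z\|$ and $\br{t}=1+|t|$. The unit sphere
of a subspace $V$ is $\Sp(V)$, and $d$ is the Riemannian distance on $\Sp^n$.
Directions $p\in\Sp(\R^n)$ are identified with the points $(p,0)$ of the
equator. The letter $C$ stands for positive constants depending only on
$A,B,U$.

\section{Preliminaries}\label{sec:prelim}

We first describe the linear structure behind the system on the sphere and then
define the chains to be used.

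\subsection{The control flow on the Poincar\'e sphere}

Let $L(\lambda)$ be the sum of the real generalized eigenspaces of $A$ for the
eigenvalues with real part $\lambda$, and let $\R^n=L^+\oplus L^0\oplus L^-$ be
the splitting into the unstable, center, and stable subspaces. The projections
onto $L^0$ and $L^+\oplus L^-$ are $\pi^0$ and $\pi^h$. We use a scalar product
for which a real Jordan basis of $A$ is orthonormal. Another choice changes the
system on the sphere only by a radial diffeomorphism. Then
\[
A=D+S+N
\]
with commuting summands, where $D=\lambda I$ on $L(\lambda)$, $S$ is
skew-symmetric, and $N$ is nilpotent. The closure $G$ of
$\{e^{St}\mid t\in\R\}$ is a torus of orthogonal matrices, on which
multiplication by $e^{St}$ defines a minimal flow. For $p\neq0$ let $j$ be
maximal with $N^jp\neq0$ and put
\begin{equation}
p^{\pm}:=\lim_{t\to\infty}\pi(e^{\pm Nt}p)=(\pm1)^j\pi(N^jp)\in\ker N. \label{ppm}
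\end{equation}
If $p\in L(\lambda)$, then $\pi(e^{At}p)=e^{St}\pi(e^{Nt}p)$. Hence the limit
sets of this curve for $t\to\pm\infty$ are the tori $Gp^\pm$.

As in \cite{CSV,CS}, we lift (\ref{linear}) to the system $\dot x=Ax+rBu$,
$\dot r=0$ on $\R^{n+1}$. Denote its solution operator by $Z(t,u)$ and define
\[
\phs(t,s,u)=\pi Z(t,u)s,\qquad \Phi_t(u,s)=(\theta_tu,\phs(t,s,u)),\qquad
\theta_tu=u(t+\cdot).
\]
With the weak$^*$ topology, $\U$ is compact and metrizable and $\Phi$ is a
continuous flow on $\U\times\Sp^n$; see \cite[Propositions 1.15 and 1.17]{Kaw}.
The closed hemisphere $\HH=\{(x,r)\in\Sp^n\mid r\ge0\}$ is invariant. The map
$h$ has Lipschitz constant $1$ and satisfies
$h(\varphi(t,x,u))=\phs(t,h(x),u)$.

The equation $\dot y=Ay+\pi^hBu$ in $L^+\oplus L^-$ has a unique solution which
is bounded on $\R$. It has the form $e(\theta_tu)$, where $e(u)$ is the
integral of $u$ against an $L^1$ kernel. Thus $e$ is continuous on $\U$. Let
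$\Lambda$ consist of $0$ and the real parts of the eigenvalues of $A$, and put
\[
V_\lambda(u)=L(\lambda)\times\{0\}\ \ (\lambda\neq0),\qquad
V_0(u)=\{(re(u)+y,r)\mid y\in L^0,\ r\in\R\}.
\]
These are the bundles of \cite[Theorem 4]{CS}, except that the sign of $e(u)$
given there has to be reversed. We have
$\R^{n+1}=\bigoplus_{\lambda\in\Lambda}V_\lambda(u)$, with projections
depending continuously on $u$. For $y\in L^0$, variation of constants gives
\begin{equation}
Z(t,u)(re(u)+y,r)=\Big(re(\theta_tu)+e^{At}y+r\int_0^te^{A(t-\sigma)}\pi^0Bu(\sigma)\,d\sigma,\ r\Big).
\label{voc}
\end{equation}
Hence $Z(t,u)V_\lambda(u)=V_\lambda(\theta_tu)$ for all $\lambda\in\Lambda$, and
\begin{equation}
C^{-1}\br{t}^{-n}\|z\|\le e^{-\lambda t}\|Z(t,u)z\|\le C\br{t}^{n}\|z\|,
\qquad z\in V_\lambda(u),\ t\in\R. \label{growth}
\end{equation}
Here the lower bound is the upper bound applied to $Z(-t,\theta_tu)$.

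The chain control set of (\ref{linear}) is $E=e(\U)+L^0$; see
\cite[Theorem 3]{CS}. Therefore $E_c=h(E)\cup\Sp(L^0)$. This is the projection
to $\HH$ of the compact invariant set
\[
\E=\{(u,s)\in\U\times\HH\mid s\in V_0(u)\}.
\]

\subsection{Internal and asymptotic chains}

\begin{definition}
A nonvoid compact set $K\subset\HH$ is \emph{internally chain controllable} if
for all $p,q\in K$ and $\varepsilon,\tau>0$ there are $k\ge1$, points
$s_0=p,s_1,\dots,s_k=q$, controls $u_i\in\U$, and times $T_i\ge\tau$ with
\[
\phs([0,T_i],s_i,u_i)\subset K\quad\text{and}\quad
d(\phs(T_i,s_i,u_i),s_{i+1})<\varepsilon,\qquad 0\le i<k.
\]
\end{definition}

On the equator the system reduces to the flow $\psi_t(p)=\pi(e^{At}p)$. An
internally chain controllable subset of the equator is invariant under $\psi$,
since each of its points is the initial point, and a limit of end points, of
arbitrarily long orbit segments in the set. Thus these subsets are the nonvoid
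compact invariant sets on which the restriction of $\psi$ is chain transitive.

We use two standard facts on flows on compact metric spaces
\cite[Section 5]{Ben}. The restriction of a flow to an $\omega$-limit set is
chain transitive. A flow on a connected space is chain transitive if all points
are chain recurrent.

\begin{definition}
An \emph{asymptotic chain} is a curve $\gamma:[0,\infty)\to\HH$ for which there
are $u\in\U$ and times $0=t_0<t_1<\cdots$ with $t_{i+1}-t_i\ge1$ such that
\[
\gamma(t)=\phs(t-t_i,\gamma(t_i),\theta_{t_i}u)\ \text{ on }[t_i,t_{i+1}),
\qquad d(\gamma(t_i-),\gamma(t_i))\to0.
\]
It is \emph{central} if $\dist(\gamma(t),E_c)\to0$. It is \emph{shadowed} by
$(x_0,\tilde u)\in\R^n\times\U$ if
$d(h(\varphi(t,x_0,\tilde u)),\gamma(t))\to0$ for $t\to\infty$.
\end{definition}

No change of time is allowed in this definition. The shadowing trajectory has
to lie in $\R^n$, even if $\gamma$ lies on the equator.

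\section{Shadowing on the central set}\label{sec:shadow}

The aim of this section is to show that, under (H), all central asymptotic
chains are shadowed. We begin with a way to multiply a solution by a scalar
function. It is modeled on the Leibniz rule for a chain of integrators.

\begin{lemma}\label{lem:leibniz}
There are matrices $P_0=I,P_1,\dots,P_n=0$ and $Q_1,\dots,Q_n$ with the
following properties. If $\dot x=Ax+f$ and $\chi$ is a smooth scalar function,
then $y=\chi\star x:=\sum_{j=0}^{n-1}\chi^{(j)}P_jx$ satisfies
\begin{equation}
\dot y-Ay-\chi f=\sum_{j=1}^n\chi^{(j)}(Q_jx+P_jf). \label{leibniz}
\end{equation}
For $k\geq0$ and $p\in N^kL^0$ one has $Q_je^{At}p=0$ if $j\le k$, and
\begin{equation}
\|Q_je^{At}p\|\le C\br{t}^{j-1-k}\|p\|\quad\text{if }j>k. \label{Qbound}
\end{equation}
\end{lemma}

\begin{proof}
With $Q_j:=P_{j-1}+P_jA-AP_j$, formula (\ref{leibniz}) holds for every choice
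of $P_1,\dots,P_{n-1}$. For $j\ge1$ let $P_j=0$ on $L^+\oplus L^-$. A Jordan
block of length $\ell$ in $L^0$ has real or complex coordinates
$\xi_0,\dots,\xi_{\ell-1}$ in which $S$ is a scalar and $(N\xi)_a=\xi_{a+1}$,
where $\xi_\ell:=0$. On this block put $(P_j\xi)_a=\binom aj\xi_{a-j}$, which
is read as $0$ for $j>a$. Then $P_j$ commutes with $S$, and Pascal's rule gives
\[
Q_j\xi=\Big(0,\dots,0,\tbinom{\ell}{j}\xi_{\ell-j}\Big)\ \text{ for }j\le\ell,
\qquad Q_j\xi=0\ \text{ for }j>\ell.
\]
Hence $Q_j$ vanishes on $N^jL^0$. For $p\in N^kL^0$ it follows that only the
terms with $i<j-k$ contribute to
$Q_je^{At}p=\sum_i\frac{t^i}{i!}Q_jN^ie^{St}p$.
\end{proof}

The next proposition is the main step, and it does not require (H). Since $\E$
is compact, the approximate solutions it provides are uniformly bounded.

\begin{proposition}\label{prop:model}
For every $\varepsilon>0$ there are continuous maps $\Psi:\E\to\R^n$ and
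$\varrho:\E\to[0,1]$ such that, for all $(u,s)\in\E$,

(i) $d(h(\Psi(u,s)),s)\le\varepsilon$;

(ii) the function $y(t)=\Psi(\Phi_t(u,s))$ is locally Lipschitz and
\[
\|\dot y(t)-Ay(t)-\varrho(\Phi_t(u,s))Bu(t)\|\le\varepsilon\quad\text{for almost all }t\in\R.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Construction.} Let $J\ge1$ be an integer, $R=64^J$, and
$\kappa(\tau)=(1+\tau^2)^{-n-1}$. The constants $C$ below do not depend on $J$.
For $(u,s)\in\E$ write $z(t)=Z(t,u)s=(x(t),r)$, so that $r\ge0$. Define
\[
w(t)=\int_\R\kappa\Big(\frac{t-\sigma}{R}\Big)\frac{d\sigma}{\|z(\sigma)\|^{2}},
\qquad v_l=2^lw^{1/2},\qquad
\chi=\frac1J\sum_{l=J+1}^{2J}\frac{v_l}{1+rv_l},\qquad y=\chi\star x.
\]
By (\ref{growth}) we have $\|z(\sigma)\|^{-2}\le C\br{\sigma}^{2n}$. Dominated
convergence shows that $w$ is smooth and positive, and that $w(0)$ and all
derivatives $w^{(j)}(0)$ depend continuously on $(u,s)$. Hence
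\[
\Psi(u,s):=y(0),\qquad\varrho(u,s):=r\chi(0)\in[0,1]
\]
are continuous. If $z$ is multiplied by a constant $c>0$, then $\chi$ is
divided by $c$, so $y$ and $r\chi$ do not change. The construction also
commutes with time shifts. Consequently, $\Psi(\Phi_t(u,s))=y(t)$ and
$\varrho(\Phi_t(u,s))=r\chi(t)$.

\emph{Step 2: The derivatives of $\chi$.} Put
\[
\Theta=\frac1J\sum_{l=J+1}^{2J}\frac{v_l}{(1+rv_l)^2}.
\]
Since $\sum_{l\in\mathbb Z}2^la(1+2^la)^{-2}\le4$ for every $a\ge0$, we have
\begin{equation}
\Theta\le\chi,\qquad\Theta\le4^Jw^{1/2},\qquad r\Theta\le4/J. \label{Theta}
\end{equation}
Let $\mu_t$ be the probability measure with density
$w(t)^{-1}\kappa((t-\sigma)/R)\|z(\sigma)\|^{-2}$, and let
\[
m_j(t)=\int(R+|t-\sigma|)^{-j}\,d\mu_t(\sigma)\le R^{-j},\qquad1\le j\le n.
\]
The estimate $|\kappa^{(j)}(\tau)|\le C\br{\tau}^{-j}\kappa(\tau)$ gives
$|w^{(j)}|\le Cm_jw$. By H\"older's inequality $m_i\le m_j^{i/j}$ for $i\le j$,
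and hence $m_{j_1}\cdots m_{j_a}\le m_j$ whenever $j_1+\dots+j_a=j$.

Now regard $g=v_l/(1+rv_l)$ as a function of $w$. By induction on $i\ge1$, the
function $(w\partial_w)^ig$ is the product of $v_l(1+rv_l)^{-2}$ and a
polynomial in $rv_l/(1+rv_l)\in[0,1]$ whose coefficients depend only on $i$.
Thus $|w^i\partial_w^ig|\le Cv_l(1+rv_l)^{-2}$ for $1\le i\le n$. Fa\`a di
Bruno's formula yields
\begin{equation}
|\chi^{(j)}|\le Cm_j\Theta,\qquad1\le j\le n. \label{chider}
\end{equation}

\emph{Step 3: Proof of (ii).} Use (\ref{voc}) with initial time $\sigma$ and
(\ref{Qbound}) with $k=0$. For all $t,\sigma\in\R$ this gives
\[
\|Q_jx(t)\|\le C\big(\br{t-\sigma}^{j-1}\|z(\sigma)\|+r\br{t-\sigma}^{j}\big).
\]
We multiply by $(R+|t-\sigma|)^{-j}$ and integrate with respect to $\mu_t$.
Since
\[
\int\|z\|\,d\mu_t\le\Big(\int\|z\|^2d\mu_t\Big)^{1/2}\le C\big(R/w(t)\big)^{1/2},
\]
the result is $m_j\|Q_jx\|\le C((Rw)^{-1/2}+r)$. Now (\ref{leibniz}) with
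$f=rBu$, (\ref{chider}), and (\ref{Theta}) imply
\[
\|\dot y-Ay-r\chi Bu\|\le C\Theta\big((Rw)^{-1/2}+r\big)\le C(2^{-J}+J^{-1}).
\]
This proves (ii) for large $J$.

\emph{Step 4: Proof of (i).} Restricting the integral for $w(t)$ to
$|t-\sigma|\le1$ and using (\ref{growth}), we find $w^{-1/2}\le C\|z\|$.
Therefore
\[
0\le1-r\chi=\frac1J\sum_{l=J+1}^{2J}\frac1{v_l}\cdot\frac{v_l}{1+rv_l}
\le C2^{-J}\chi\|z\|.
\]
Furthermore, $\|y-\chi x\|\le CR^{-1}\chi\|z\|$ by (\ref{Theta}) and
(\ref{chider}). Together these estimates give
$\|(y,1)-\chi z\|\le C2^{-J}\|\chi z\|$. Since $\chi>0$, assertion (i) follows
for large $J$.
\end{proof}

Under (H), an approximate solution can be corrected if its control leaves some
room in $U$.

\begin{lemma}\label{lem:correct}
Assume (H). There are $a,\eta>0$ with the following property. Let $u\in\U$, and
let $b:\R\to(0,1]$ and $\rho:\R\to[0,1]$ be measurable with $\rho\le1-b$ and
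$b(\sigma)\le2e^{a|t-\sigma|}b(t)$ for all $t,\sigma$. Suppose that
$y:\R\to\R^n$ is right continuous, has locally bounded variation, and vanishes
on $(-\infty,0]$, and that the measure $\nu=dy-(Ay+\rho Bu)\,dt$ satisfies
\[
|\nu|([t,t+1))\le\eta\,b(t)\quad\text{for all }t.
\]
Then there are $x_0\in\R^n$ and $\tilde u\in\U$ with
$\|\varphi(t,x_0,\tilde u)-y(t)\|\le b(t)$ for all $t$. If $(A,B)$ is
stabilizable, one can take $x_0=0$.
\end{lemma}

\begin{proof}
By (H) and pole placement there is a matrix $F$ such that $A+BF$ has no
eigenvalue on the imaginary axis. Its right continuous Green's function
$\Gamma$ satisfies $\|\Gamma(t)\|\le Ce^{-2a|t|}$ for some $a>0$. The function
$\zeta(t)=-\int\Gamma(t-\sigma)\,d\nu(\sigma)$ solves
$d\zeta=(A+BF)\zeta\,dt-\nu$, and
\[
\|\zeta(t)\|\le C\eta\sum_{i\in\mathbb Z}e^{-2a|i|}b(t+i)\le C\eta\,b(t).
\]
For small $\eta$ it follows that $\|\zeta(t)\|\le b(t)$ and
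$F\zeta(t)\in b(t)U$. The sum $x=y+\zeta$ solves $\dot x=Ax+B\tilde u$ with
\[
\tilde u=\rho u+F\zeta\in(1-b)U+bU=U.
\]
In the stabilizable case choose $F$ so that $A+BF$ is stable. Then
$\Gamma(t)=0$ for $t<0$, and $x(0)=0$.
\end{proof}

\begin{theorem}\label{thm:shadow}
If (H) holds, every central asymptotic chain is shadowed by some
$(x_0,\tilde u)\in\R^n\times\U$. If $(A,B)$ is stabilizable, one can take
$x_0=0$.
\end{theorem}

\begin{proof}
Let $\gamma$ be a central asymptotic chain with control $u$, and put
$g(t)=(\theta_tu,\gamma(t))$. Suppose that $g(\tau_i)\to(u',s)$ with
$\tau_i\to\infty$. The jumps of $\gamma$ tend to zero and their times are
separated. Thus $\phs(t,s,u')=\lim_i\gamma(\tau_i+t)\in E_c$ for every
$t\in\R$. If $s$ is on the equator, then $s\in\Sp(L^0)$. If $s=h(x)$, then
$\pi^h\varphi(\cdot,x,u')$ is bounded on $\R$, and so $\pi^hx=e(u')$. In both
cases $(u',s)\in\E$. This shows that $\dist(g(t),\E)\to0$.

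For large $t$, replace $\gamma(t)$ by its normalized component in
$V_0(\theta_tu)$. This changes $\gamma(t)$ by $o(1)$ and, by invariance of the
splitting, maps pieces of trajectories to pieces of trajectories. We may
therefore assume that $g(t)\in\E$ for $t\ge T_*$, where $T_*\ge1$.

Take $a,\eta$ from Lemma \ref{lem:correct}. For $k\ge0$ let $\Psi_k,\varrho_k$
be given by Proposition \ref{prop:model} for $\varepsilon_k=2^{-k-3}\eta$, and
put
\[
y_k(t)=(1-2^{-k})\Psi_k(g(t)),\qquad\rho_k(t)=(1-2^{-k})\varrho_k(g(t)),\qquad t\ge T_*.
\]
Each $y_k$ is bounded, and its jumps tend to zero because $\Psi_k$ is uniformly
continuous. Choose $T_*<T_0<T_1<\cdots$ such that the jumps of $y_k$ and
$y_{k+1}$ at times $t\ge T_k$ have norm at most $\varepsilon_k$, and
\[
T_{k+1}-T_k\ge\max\big\{a^{-1}\log2,\ \varepsilon_k^{-1}\sup\nolimits_t\|y_{k+1}(t)-y_k(t)\|\big\}.
\]
For $t<T_0$ put $y=0$, $\rho=0$, and $b=1/2$. On $[T_k,T_{k+1})$ put
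\[
y=(1-\vartheta)y_k+\vartheta y_{k+1},\quad
\rho=(1-\vartheta)\rho_k+\vartheta\rho_{k+1},\quad b=2^{-k-1},\quad
\text{where }\vartheta=\frac{t-T_k}{T_{k+1}-T_k}.
\]
Then $\rho\le1-b$ and $b(\sigma)\le2e^{a|t-\sigma|}b(t)$. Since $y_0=0$, the
function $y$ jumps only where $\gamma$ does. On $[T_k,T_{k+1})$ its jumps are
at most $\varepsilon_k$, and $\|\dot y-Ay-\rho Bu\|\le2\varepsilon_k$ almost
everywhere. An interval $[t,t+1)$ contains at most one jump, so
$|\nu|([t,t+1))\le\frac34\eta\,b(t)$. Lemma \ref{lem:correct} provides
$(x_0,\tilde u)$ with $\|\varphi(t,x_0,\tilde u)-y(t)\|\to0$.

Finally, Proposition \ref{prop:model}(i) gives
$d(h(y_k(t)),\gamma(t))\le\varepsilon_k+2^{1-k}$. The vector $(y,1)$ is a
convex combination of $(y_k,1)$ and $(y_{k+1},1)$, and cones over small
spherical balls are convex. Hence $d(h(y(t)),\gamma(t))\to0$, and the assertion
follows.
\end{proof}

\section{Limit sets on the Poincar\'e sphere}\label{sec:limit}

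We can now list the limit sets and show that (H) is the exact condition for
this list to be correct.

\begin{theorem}\label{thm:limit}
Consider system (\ref{linear}).

(i) If $x_0-e(u)\notin L^0\oplus L^-$, then $\omega(x_0,u)$ is a torus $Gq$
with $q\in\Sp(L(\lambda)\cap\ker N)$ and $\lambda>0$. Every such torus occurs.

(ii) If $x_0-e(u)\in L^0\oplus L^-$, then $\omega(x_0,u)$ is an internally
chain controllable subset of $E_c$.

(iii) The following properties are equivalent:
\begin{itemize}
\item[(a)] condition (H) holds;
\item[(b)] every central asymptotic chain is shadowed;
\item[(c)] every internally chain controllable subset of $E_c$ equals
$\omega(x_0,u)$ for some $x_0\in\R^n$, $u\in\U$.
\end{itemize}
If $(A,B)$ is stabilizable, then (c) holds with $x_0=0$.
\end{theorem}

\begin{proof}
For $\lambda\ne0$, the component of $(x_0,1)$ in $V_\lambda(u)$ is given by the
component of $x_0-e(u)$ in $L(\lambda)$. The component in $V_0(u)$ is
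$z_0=(e(u)+\pi^0x_0,1)$.

(i) Let $\lambda>0$ be maximal such that the component $p\in L(\lambda)$ is
nonzero. By (\ref{growth}), the curve $h(\varphi(t,x_0,u))$ is asymptotic to
$\pi(e^{At}p)$. Hence $\omega(x_0,u)=Gp^+$. Conversely, $\omega(q,0)=Gq$ for
$q$ as in the statement.

(ii) Now (\ref{growth}) shows that $h(\varphi(t,x_0,u))$ is asymptotic to
$\phs(t,\pi z_0,u)$. Thus $\omega(x_0,u)$ is the projection to $\HH$ of the
$\omega$-limit set of $(u,\pi z_0)\in\E$. The restriction of $\Phi$ to this
limit set is chain transitive, and its chains project to controlled chains in
$\omega(x_0,u)\subset E_c$.

(iii) Theorem \ref{thm:shadow} says that (a) implies (b). Assume (b) and let
$K\subset E_c$ be internally chain controllable. Choose a sequence $(p_i)$ in
$K$ all of whose tails are dense in $K$. Join $p_i$ to $p_{i+1}$ by a chain in
$K$ with $\varepsilon=1/i$ and $\tau=1$. The concatenation of these chains is a
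central asymptotic chain with limit set $K$. A shadowing trajectory has the
same limit set. This proves (c) and, by Theorem \ref{thm:shadow}, also the last
assertion.

Assume (c). The flow $e^{At}$ on $L^0$ is chain transitive for the Euclidean
metric \cite[Theorem 3.2]{CSV}. Since $h$ is Lipschitz and chain transitivity
passes to closures, the set $\overline{h(L^0)}\subset E_c$ is internally chain
controllable, using $u=0$. Hence it is the limit set of a trajectory $x(t)$. If
(H) fails, there is a complex row vector $\xi\ne0$ with
$\xi A=\mathrm{i}\beta\xi$ and $\xi B=0$. Then $|\xi x(t)|$ is constant. Every
point of $L^0$, including $0$, is a limit point of $x(t)$, and so $\xi$
vanishes on $L^0$. It also vanishes on $L^+\oplus L^-$, where
$A-\mathrm{i}\beta I$ is invertible after complexification. This contradicts
$\xi\ne0$.
\end{proof}

Condition (H) is invariant under time reversal, so the theorem applied to
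$(-A,-B)$ describes the $\alpha$-limit sets. If opposite directions are
identified, the limit sets at infinity in $L^0$ can be described without
chains.

\begin{corollary}\label{cor:proj}
Assume (H). A nonvoid subset of the projective space $\mathbb P(L^0)$ is the
image of a limit set $\omega(x_0,u)\subset\Sp(L^0)$ if and only if it is
compact, connected, and invariant under the flow induced by $e^{At}$.
\end{corollary}

\begin{proof}
Limit sets on the equator are compact, connected, and invariant. Conversely,
let $X\subset\mathbb P(L^0)$ have these properties. Its preimage in $\Sp(L^0)$
is a double cover of $X$. So it is connected or consists of two disjoint copies
of $X$. Let $K$ be a connected component. Then $K$ is compact and invariant and
projects onto $X$.

Let $p\in K$. By (\ref{ppm}) we have $p^-=\pm p^+$, and both points lie in $K$.
If $p^-=p^+$, the orbit of $p$ leads from the minimal set $Gp^+$ to itself. If
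$p^-=-p^+$, then $K=-K$, and the orbits of $p$ and $-p$ form a cycle through
the minimal sets $Gp^+$ and $Gp^-$. In both cases $p$ is chain recurrent in
$K$. Since $K$ is connected, it is internally chain controllable, and Theorem
\ref{thm:limit} applies.
\end{proof}

\section{Escape rates}\label{sec:rate}

The trajectories in Theorem \ref{thm:limit}(i) grow exponentially. A trajectory
with limit set $K\subset\Sp(L^0)$ also tends to infinity, but at most
polynomially. In this section the best possible rate is expressed through $K$.
We first show that the chains in $K$ can be made of complete orbits.

\begin{lemma}\label{lem:orbits}
A nonvoid compact $\psi$-invariant set $K\subset\Sp(L^0)$ is internally chain
controllable if and only if for all $p,p'\in K$ and $\varepsilon>0$ there are
$l\ge1$ and $p_0=p,p_1,\dots,p_l=p'$ in $K$ with
\begin{equation}
\dist(Gp_i^+,Gp_{i+1}^-)<\varepsilon,\qquad0\le i<l. \label{links}
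\end{equation}
\end{lemma}

\begin{proof}
If the condition holds, one obtains chains by following alternately the orbits
of the $p_i$ and the minimal tori $Gp_i^+,Gp_{i+1}^-\subset K$.

For the converse, fix $p$ and $\varepsilon$. Let $Y$ be the set of points in
$K_0=K\cap\ker N$ which can be reached from $p$ by a sequence satisfying
(\ref{links}), and let $Y'=K_0\setminus Y$. Then $p^+\in Y$, both sets are
invariant, and no point of $Y'$ has distance less than $\varepsilon$ from $Y$.
In particular, both sets are compact. By the definition of $Y$,
\begin{equation}
q\in K\text{ and }q^-\in Y\quad\text{imply}\quad q^+\in Y. \label{closed}
\end{equation}
If $Y'$ is void, then $(p')^-\in Y$ and we are done. Suppose that $Y'$ is
nonvoid.

For small $\delta>0$, the set $\{q\in K\mid\|Nq\|\le\delta\}$ is the disjoint
union of compact neighborhoods $V$ of $Y$ and $V'$ of $Y'$ in $K$. A maximal
time interval which an orbit spends in $V$ or in $V'$ will be called a stay.
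Every orbit approaches $K_0$. By compactness, the gaps between stays therefore
have uniformly bounded length. The inequality $\|N\psi_tq\|\le\delta$ is
equivalent to $\|Ne^{Nt}q\|^2\le\delta^2\|e^{Nt}q\|^2$, which is polynomial in
$t$ of degree less than $2n$. Hence every orbit has at most $2n$ stays.

We claim that there is $\ell>0$ such that no orbit in $K$ has a stay of length
at least $\ell$ in $V$ and a later stay of length at least $\ell$ in $V'$.
Otherwise take such orbits for $\ell=1,2,\dots$. Along a subsequence, the
number of stays and their assignment to $V$ or $V'$ are constant, and the
length of each stay either remains bounded or tends to infinity in
$[0,\infty]$. Among the stays of the second kind there are two consecutive
ones, the first in $V$ and the second in $V'$. The time between them is
bounded. Shift time so that the first one ends at $0$, and pass to a limit.
This gives $q\in K$ with $\psi_tq\in V$ for $t\le0$ and $\psi_tq\in V'$ for all
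large $t$. This contradicts (\ref{closed}), and the claim is proved.

The set $O_0=\{q\in K\mid\psi_{[0,\ell]}q\subset V\}$ is a compact neighborhood
of $Y$ in $K$. There is $\tau>0$ such that every orbit segment of length $\tau$
contains a part of length $\ell$ of some stay. By the claim, a forward orbit
starting in $O_0$ returns to $O_0$ in every time interval of length $\tau$, and
it approaches $Y$. Thus $O=\psi_{[0,\infty)}O_0=\psi_{[0,\tau]}O_0$ is compact,
forward invariant, and disjoint from $Y'$. Its interior in $K$ is forward
invariant and is entered by every orbit starting in $O$. By compactness there
is $T>0$ with $\psi_tO\subset\psi_TO\subset\operatorname{int}O$ for $t\ge T$.
Hence chains in $K$ with times at least $T$ and sufficiently small jumps cannot
lead from $Y$ to $Y'$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $K\subset\Sp(L^0)$ be internally chain controllable, and let $k\ge0$ be the
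largest integer with $K\subset N^kL^0$.

(i) If $\omega(x_0,u)=K$, then
$\liminf_{t\to\infty}t^{-k-1}\|\varphi(t,x_0,u)\|<\infty$.

(ii) If (H) holds, there are $x_0\in\R^n$ and $u\in\U$ with $\omega(x_0,u)=K$
and
\[
\liminf_{t\to\infty}t^{-k-1}\|\varphi(t,x_0,u)\|>0.
\]
If $(A,B)$ is stabilizable, one can take $x_0=0$.
\end{theorem}

\begin{proof}
(i) Let $\Pi$ be the quotient map of $\R^n$ by the invariant subspace
$N^{k+1}L^0\oplus L^+\oplus L^-$. On the quotient, $e^{At}$ has norm $O(t^k)$.
Thus $x(t)=\varphi(t,x_0,u)$ satisfies $\|\Pi x(t)\|=O(t^{k+1})$. There are
$p\in K$ with $\Pi p\ne0$ and times $\tau_i\to\infty$ with
$\pi x(\tau_i)\to p$. It follows that $\|x(\tau_i)\|=O(\tau_i^{k+1})$.

(ii) \emph{Step 1: A sequence of orbits.} For $p\in K$, the function
$\|e^{At}p\|^2=\|e^{Nt}p\|^2$ is a positive polynomial and attains its minimum.
Hence every $\psi$-orbit in $K$ contains a point $p$ with $\|e^{At}p\|\ge1$ for
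all $t$. Call such points normalized. The tori $Gp^\pm$ depend only on the
orbit of $p$. Choose a countable set $X\subset K$ of normalized points such
that the union of their orbits is dense in $K$. By Lemma \ref{lem:orbits} there
is a sequence $(p_i)_{i\ge1}$ of normalized points of $K$ which contains every
point of $X$ infinitely often and satisfies $\dist(Gp_i^+,Gp_{i+1}^-)\to0$.

In front of each $p_i$ we may insert any finite number of copies of
$p_i^-\in K\cap\ker N$ without losing these properties. After doing so and
renumbering, we can assume that
\begin{equation}
\sup_{\tau\ge2^{i-3}}\|\pi(e^{\pm N\tau}p_i)-p_i^\pm\|\to0\quad\text{for }i\to\infty. \label{fast}
\end{equation}
The set $\{e^{-St}\mid t\in[2^i,2^i+i]\}$ is a translate of
$\{e^{-St}\mid t\in[0,i]\}$, and so it is $o(1)$-dense in $G$. Hence we can
successively choose $t_i\in[2^i,2^i+i]$ with
\begin{equation}
\|e^{-St_i}p_i^+-e^{-St_{i+1}}p_{i+1}^-\|\to0. \label{phase}
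\end{equation}
Put $x_i(t)=e^{A(t-t_i)}p_i$. Then $\pi x_i(t)\in K$ and $\|x_i(t)\|\ge1$.

\emph{Step 2: Gluing.} Fix a smooth function $\beta:\R\to[0,1]$ which equals
$1$ on $[3/4,3/2]$ and has support $[5/8,7/4]$. For $c>0$ define
\[
\beta_i(t)=\beta(2^{-i}t),\qquad\chi_i=c\,2^{i(k+1)}\beta_i^{2n},\qquad
y=\sum_{i\ge1}\chi_i\star x_i.
\]
At each time at most two consecutive terms are nonzero, and $y(t)=0$ for
$t\le1$. On $\supp\beta_i$ we have $\br{t-t_i}\le C2^i$ and
\begin{equation}
|\chi_i^{(j)}|\le Cc\,2^{i(k+1-j)}\beta_i^{2n-j},\qquad1\le j\le n. \label{bump}
\end{equation}
Since $p_i\in N^kL^0$, Lemma \ref{lem:leibniz} gives
$\|\chi_i^{(j)}Q_jx_i\|\le Cc$, and hence $\|\dot y-Ay\|\le Cc$. For small $c$,
Lemma \ref{lem:correct} with $\rho=0$ and $b=1$ yields a trajectory with
$\|\varphi(t,x_0,u)-y(t)\|\le1$. It remains to show that $y$ has the required
growth and limit set.

\emph{Step 3: Size and direction of $y$.} The intervals on which $\beta_i=1$
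cover $[3/2,\infty)$. Therefore
\[
M(t):=\sum_i\chi_i(t)\|x_i(t)\|\ge c\,(2t/3)^{k+1}\quad\text{for }t\ge3/2.
\]
Let $t\in\supp\beta_i$ and $1\le j<n$. If $\beta_i(t)\ge2^{-i/2}$, then
(\ref{bump}) gives $|\chi_i^{(j)}|\le C2^{-i/2}\chi_i$. Otherwise, (\ref{bump})
and $\|x_i\|\le C2^{i(n-1)}$ give $|\chi_i^{(j)}|\,\|x_i\|\le Cc\,2^{ik}$. In
both cases $|\chi_i^{(j)}|\,\|x_i\|=o(M)$ for $t\to\infty$, and so
$y=\sum_i\chi_ix_i+o(M)$.

If $t\in\supp\beta_i\cap\supp\beta_{i+1}$ and $i$ is large, then
$t-t_i\ge2^{i-3}$ and $t_{i+1}-t\ge2^{i-2}$. By (\ref{fast}) and (\ref{phase}),
uniformly for these $t$,
\[
\pi x_i(t)=e^{S(t-t_i)}p_i^++o(1)=e^{S(t-t_{i+1})}p_{i+1}^-+o(1)=\pi x_{i+1}(t)+o(1).
\]
We conclude that $y(t)=M(t)\big(\pi x_i(t)+o(1)\big)$ uniformly for
$t\in\supp\beta_i$. This proves the lower bound on the growth and shows that
the limit set of $h(y(t))$ is contained in $K$. For $p\in X$ and $\sigma\in\R$,
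the times $t_i+\sigma$ with $p_i=p$ produce the limit point $\psi_\sigma(p)$.
These points are dense in $K$, so the limit set equals $K$.
\end{proof}

\section{Lyapunov exponents and invariant manifolds}\label{sec:lyap}

In this section $(A,B)$ is arbitrary. We linearize along any trajectory on
$\Sp^n$ and compute its stable manifolds. For $\mu\in\R$ let
$\F_\mu(u)=\bigoplus_{\lambda\in\Lambda,\,\lambda\le\mu}V_\lambda(u)$. For
$s\in\Sp^n$ and $v\in\R^{n+1}\setminus\R s$ put
\[
\lambda(u,s)=\min\{\lambda\in\Lambda\mid s\in\F_\lambda(u)\},\qquad
\mu(u,s,v)=\min\{\mu\in\Lambda\mid v\in\R s+\F_\mu(u)\}.
\]
The stable set with rate $\alpha<0$ is
\[
W_\alpha(u,s)=\Big\{s'\in\Sp^n\ \Big|\ \limsup_{t\to\infty}\frac1t\log
d\big(\phs(t,s',u),\phs(t,s,u)\big)\le\alpha\Big\}.
\]
Recall that the Selgrade decomposition of a linear flow over a compact chain
transitive base is its finest decomposition into exponentially separated
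invariant subbundles; see \cite[Chapter 5]{CK} and \cite[Theorem 2.7]{CSV}.

\begin{theorem}\label{thm:lyap}
(i) For all $(u,s)\in\U\times\Sp^n$ and $0\ne v\in T_s\Sp^n=s^\perp$,
\[
\log\|D_s\phs(t,s,u)v\|=\big(\mu(u,s,v)-\lambda(u,s)\big)t+O(\log t)\quad\text{for }t\to\infty.
\]

(ii) Let $\lambda\in\Lambda$, where $\lambda=0$ is allowed. Let
$\mathcal K\subset\{(u,s)\in\U\times\Sp^n\mid s\in V_\lambda(u)\}$ be a compact
invariant set on which the restriction of $\Phi$ is chain transitive. The
Selgrade bundles of the linearized flow over $\mathcal K$ are the nontrivial
ones among the orthogonal projections of the $V_\mu(u)$, $\mu\in\Lambda$, to
$s^\perp$. The bundle with index $\mu$ has Lyapunov exponent $\mu-\lambda$. Its
dimension is $\dim V_\mu$ for $\mu\ne\lambda$ and $\dim V_\lambda-1$ for
$\mu=\lambda$.

(iii) For all $(u,s)\in\U\times\Sp^n$ and $\alpha<0$,
\[
W_\alpha(u,s)=\pi\big(s+\F_{\lambda(u,s)+\alpha}(u)\big).
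\]
This is an open half of a great sphere of dimension
$\dim\F_{\lambda(u,s)+\alpha}(u)$.
\end{theorem}

\begin{proof}
Write $Z=Z(t,u)$. For $v\perp s$ and $s'\in\Sp^n$ one has
\begin{equation}
\|D_s\phs(t,s,u)v\|=\frac{\|Zs\wedge Zv\|}{\|Zs\|^2},\qquad
\sin d(\pi Zs,\pi Zs')=\frac{\|Zs\wedge Zs'\|}{\|Zs\|\,\|Zs'\|}. \label{wedge}
\end{equation}
Let $\Delta(u)$ act on $V_\mu(u)$ as multiplication by $\mu$. By
(\ref{growth}) we have $Z=\tilde Ze^{t\Delta(u)}$ with
$\|\tilde Z^{\pm1}\|\le C\br{t}^n$. So up to polynomial factors we may replace
$Z$ by the diagonalizable map $e^{t\Delta(u)}$ in the quotients in
(\ref{wedge}).

(i) Let $v\notin\R s$, and put $\lambda=\lambda(u,s)$ and $\mu=\mu(u,s,v)$.
Adding a multiple of $s$ to $v$ does not change $s\wedge v$, so we may assume
that $v\in\F_\mu(u)$. The components $s_\lambda\in V_\lambda(u)$ and
$v_\mu\in V_\mu(u)$ are nonzero. They are also linearly independent: otherwise
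$\mu=\lambda$, and subtracting a multiple of $s$ from $v$ would contradict the
minimality of $\mu$. Hence the leading term of
$e^{t\Delta(u)}s\wedge e^{t\Delta(u)}v$ is
$e^{(\lambda+\mu)t}s_\lambda\wedge v_\mu$. Thus
\begin{equation}
\log\|Zs\wedge Zv\|=(\lambda+\mu)t+O(\log t),\qquad\log\|Zs\|=\lambda t+O(\log t), \label{logs}
\end{equation}
and (i) follows from (\ref{wedge}).

(ii) Under the identification $s^\perp\cong\R^{n+1}/\R s$, the linearized flow
is the map induced by $Z/\|Zs\|$. Since $s\in V_\lambda(u)$, the projections of
the $V_\mu(u)$ form a continuous invariant splitting with the stated
dimensions. If $v$ is a unit vector in the summand with index $\mu$, then
$e^{t\Delta(u)}s\wedge e^{t\Delta(u)}v=e^{(\lambda+\mu)t}s\wedge v$. Therefore
\[
C^{-1}\br{t}^{-4n}\le e^{-(\mu-\lambda)t}\|D_s\phs(t,s,u)v\|\le C\br{t}^{4n},\qquad t\in\R.
\]
So the summands are exponentially separated, and none of them contains two
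exponentially separated subbundles.

(iii) Put $\lambda=\lambda(u,s)$. If $v\in\F_{\lambda+\alpha}(u)$, then
$\|Zv\|/\|Zs\|$ has exponential growth rate at most $\alpha$. Hence
$\pi(s+v)\in W_\alpha(u,s)$. Conversely, let $s'\in W_\alpha(u,s)$ with
$s'\ne s$. Then also $s'\ne-s$. Put $\lambda'=\lambda(u,s')$ and
$\mu=\mu(u,s,s')$, and write $s'=cs+v$ with $v\in\F_\mu(u)$. Formulas
(\ref{wedge}) and (\ref{logs}) give $\mu-\lambda'\le\alpha<0$. This forces
$c\ne0$ and $\lambda'=\lambda$, and so $v\in\F_{\lambda+\alpha}(u)$. If $c<0$,
the first part shows that $-s'\in W_\alpha(u,s)$ as well, which is impossible.
Hence $s'=\pi(s+v/c)$.
\end{proof}

For $\lambda\neq0$ and $\mathcal K$ the product of $\U$ with a component of
$\Sp(L(\lambda))$, assertion (ii) is \cite[Theorem 7]{CS}. For the stable
manifolds in $\R^n$, \cite[Theorem 9(i)]{CS} gives an upper bound on the
dimension. They can now be written down.

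\begin{corollary}
Let $p\in\Sp(L(\lambda))$ and $u\in\U$. The set of all $x\in\R^n$ with
$h(x)\in\bigcup_{\alpha<0}W_\alpha(u,p)$ is void if $\lambda\le0$. If
$\lambda>0$, it is
\[
e(u)+(0,\infty)\,p+\bigoplus_{\mu<\lambda}L(\mu),
\]
an open half of an affine subspace of dimension
$1+\sum_{\mu<\lambda}\dim L(\mu)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:lyap}(iii) we have to consider the vectors in
$(p,0)+\bigoplus_{\mu<\lambda}V_\mu(u)$ with positive last coordinate. There
are none if $\lambda\le0$. For $\lambda>0$ they are the vectors
$(p+re(u)+y,r)$ with $r>0$ and $y\in\bigoplus_{\mu<\lambda}L(\mu)$. Division by
$r$ gives the assertion.
\end{proof}

\section{Examples}\label{sec:ex}

In the following examples $L^0=\R^n$, so that $E_c$ is the whole closed
hemisphere.

\begin{example}
Consider the chain of integrators $f^{(n)}=u$ with $|u|\le1$ and state
$(f,\dot f,\dots,f^{(n-1)})$. A direction $p$ corresponds to the polynomial of
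degree less than $n$ with these initial values, and $\psi$ acts by shifting the
argument and normalizing. The group $G$ is trivial, and $p^\pm$ is the first
unit vector $e_1$ multiplied by the sign of the polynomial near $\pm\infty$.

By Theorem \ref{thm:limit} and Lemma \ref{lem:orbits}, a nonvoid compact
invariant subset $K$ of the equator is a limit set in exactly two cases. Either
$K$ contains only one of the points $\pm e_1$, or $K$ contains two polynomials
of odd degree whose leading coefficients have opposite signs. If $j$ is the
largest degree occurring in $K$, then $k=n-1-j$ in Theorem \ref{thm:rate}, and
the optimal escape rate is $t^{n-j}$. For $n=2$ the limit sets at infinity are
$\{e_1\}$ and $\{-e_1\}$, with rate $t^2$, and the whole circle, with rate $t$.
\end{example}

\begin{example}
Consider three oscillators with a common scalar input,
\[
\dot z_j=\mathrm{i}\beta_jz_j+u,\qquad z_j\in\mathbb C,\quad j=1,2,3,\quad u(t)\in[-1,1],
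\]
where $\beta_1,\beta_2,\beta_3>0$ are rationally independent. The system is
controllable and $N=0$. The map $z\mapsto(|z_1|^2,|z_2|^2,|z_3|^2)$ sends the
equator onto a triangle, and its fibers are the minimal tori $Gz$. Hence the
limit sets at infinity are exactly the preimages of the nonvoid compact
connected subsets of this triangle. In particular, a homeomorphic copy of every
plane continuum occurs as the set of limiting energy distributions of a
trajectory which starts at the origin and grows linearly.
\end{example}

\begin{example}
The system $\dot x_1=u$, $\dot x_2=0$ with $|u|\le1$ violates (H). All points
of the equator are equilibria, so every closed arc of it is internally chain
controllable. Since $x_2$ is constant along trajectories, the only limit sets
contained in the equator are $\{e_1\}$ and $\{-e_1\}$.
\end{example}

\end{document}
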